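# The exact convergence exponent of distributed Nash equilibrium seeking with discrete-time communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast double-integrator agents can approach the Nash equilibrium of a strongly monotone game when they broadcast finitely many bits at discrete times. First, a strategy-updating rule that uses no constant of the game is designed for nonsmooth costs. It converges exponentially on every strongly connected digraph, for every sampling period, and with as little as one bit per broadcast. Under directional differentiability at the equilibrium, it attains an exponent given by a cut formula that does not involve the costs. Then, we prove that no rule can guarantee a larger exponent, and that the differentiability condition cannot be removed. Both periodic and event-triggered schemes are covered, so the advantage of event triggering is found exactly.

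## I. Introduction

In a networked game, each agent knows only its own cost and must learn about the others through its neighbors. The speed at which a Nash equilibrium (NE) can be reached therefore depends on the communication channels.

Consensus-based gradient dynamics with continuous communication were developed in [2], [3]. Cai, Xiao, Wei and Fang [1] designed a rule of this type for double integrators, with periodic and event-triggered implementations. Their theorems assert asymptotic convergence for strongly monotone Lipschitz games. The messages are real vectors, and the gains and the sampling period are restricted by constants of the game.

Later work obtained exponential convergence with finite messages. Chen, Ma, Liang and Li [4] allowed any bandwidth and gave a sufficient relation between bandwidth and rate. Compression and event triggering were treated in [5], [6]. Ren et al. [7] used packets whose length is logarithmic in the dimension, and left the quantitative relation between bits and convergence rate for future research. These results require Lipschitz pseudo-gradients, and their guaranteed rates deteriorate with the conditioning of the game. In optimization, bit complexity was studied in [8], [9], and a quantized Newton method was given in [10]. Exact data-rate theorems are known for stabilization [11]. We know of no such theorem for NE seeking.

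This paper proves one. Let each strategy have dimension $n$, and let the channel of agent $i$ carry $c_i$ bits per slot of length $\Delta$. For a set $S$ of agents, let $\Gamma(S)$ consist of its members that have an out-neighbor outside $S$. Define

$$
\beta^*=\frac{C\ln2}{n\Delta},\qquad C=\min_{S}\frac1{|S|}\sum_{i\in\Gamma(S)}c_i, \tag{1}
$$

where $S$ ranges over the nonempty proper subsets of the agents. The contributions are the following.

1) One deterministic rule converges exponentially for all games of [1], with arbitrary private convex terms added to the costs. The period, the packet length and the strongly connected digraph are unrestricted.

2) For regular games, the error is at most $e^{-(\beta^*-o(1))t}$, however ill-conditioned the game is (Theorems 1–3). Regularity permits kinks at the NE. It holds for almost every linear perturbation of every game of [1].

3) No rule, even a randomized one, guarantees an exponent above $\beta^*$ for regular games (Theorem 4). Without regularity, $\beta^*$ can be unattainable by deterministic rules (Proposition 2).

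Section II states the problem and the tools. Section III presents the rule. Section IV treats the communication schemes and their limits. Section V gives an example, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{col}$ stacks vectors, and $\operatorname{vol}$ is Lebesgue measure. For convex $g$, $\operatorname{prox}_{g}(y)$ minimizes $g(x)+\frac12\|x-y\|^2$; this map is nonexpansive. Constants in $O(\cdot)$ may depend on the game and the network.

## II. Problem formulation and preliminaries

### A. Problem formulation

Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, and let $d=Nn$. Agent $i$ has strategy $x_i\in\mathbb R^n$, cost $J_i(x_i,x_{-i})$ and dynamics

$$
\dot x_i=v_i,\qquad \dot v_i=u_i. \tag{2}
$$

A profile $x^*$ is an NE if each $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$.

**Assumption 1.** $J_i(x)=f_i(x)+g_i(x_i)$, where $g_i:\mathbb R^n\to\mathbb R$ is convex and $f_i$ is differentiable in $x_i$. The map $H=\operatorname{col}(\nabla_{x_i}f_i)$ is $\theta$-Lipschitz and $w$-strongly monotone. Agent $i$ knows $f_i$ and $g_i$, but not $\theta$ or $w>0$.

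**Assumption 2.** The communication digraph is strongly connected.

**Remark 1.** In [1], the set-valued map $F=\prod_i\partial_{x_i}J_i$ is Lipschitz and strongly monotone. Such a map is single-valued. Indeed, for $y,y'\in F(x)$, choose $y_t\in F(x+t(y-y'))$ tending to $y'$ as $t\downarrow0$. Monotonicity gives $(y_t-y)^T(y-y')\ge0$, so $y=y'$. Thus the games of [1] satisfy Assumption 1 with $g_i=0$. The further monotonicity assumption of [1] on the space of estimates is not used here.

Slot $s$ ends at time $s\Delta$, where $\Delta>0$ is arbitrary. In each slot, the signal of an agent reaches all its out-neighbors. We say that the channels have *rates* $c_i>0$ if, for some constant $c_0\ge0$:

- **(C1)** agent $i$ has at most $2^{c_is+c_0}$ admissible signal sequences in the first $s$ slots;
- **(C2)** any block of $s$ slots can carry at least $c_is-c_0$ bits from agent $i$, and such blocks can be concatenated.

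The agents know the graph and the channels and share the slot clock. A *rule* makes each agent's signals and motion Borel functions of its own cost and previously received signals, for fixed initial states. A randomized rule may also use a common seed independent of the game. The *exponent* of a trajectory is

$$
\beta=\liminf_{t\to\infty}-\frac1t\ln\big(\|x(t)-x^*\|+\|v(t)\|\big).
$$

The problem is to find the largest exponent that a rule can guarantee.

### B. Preliminaries

Put $g(x)=\sum_ig_i(x_i)$ and

$$
T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma H(x)),\qquad V(x)=\|x-T_1(x)\|_\infty .
$$

Agent $i$ can evaluate block $i$ of $T_\gamma$. For every $\gamma>0$, the fixed points of $T_\gamma$ are the zeros of $H+\partial g$, which are the NE.

A *guess* is a number $\kappa=2^\lambda$ with $\lambda\in\{1,2,\dots\}$. Its residual map is $G(x)=x-T_{\kappa^{-3}}(x)$. The guess is *large* if

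$$
\kappa\ge\max\big\{2+\theta,\ \sqrt d\,(1+(1+\theta)/w)\big\}.
$$

In particular, a large guess is at least $\max\{4,\sqrt d,\theta,1/w\}$.

**Lemma 1.** Let $\kappa$ be large. Then $T_{\kappa^{-3}}$ is a contraction with factor $1-\kappa^{-5}$. Hence there is a unique NE $x^*$, and $G$ is 2-Lipschitz and $\kappa^{-5}$-strongly monotone. Moreover,

$$
\kappa^{-1}\|x-x^*\|\le V(x)\le\kappa\|x-x^*\|. \tag{3}
$$

*Proof:* For $\gamma=\kappa^{-3}$, the squared Lipschitz constant of $I-\gamma H$ is at most $1-2\gamma w+\gamma^2\theta^2\le1-\kappa^{-4}\le(1-\kappa^{-5})^2$. This gives the first assertions.

The upper bound in (3) holds because $I-T_1$ is $(2+\theta)$-Lipschitz. For the lower bound, put $y=T_1(x)$. Then $x-y+H(y)-H(x)\in(H+\partial g)(y)$, so $w\|y-x^*\|\le(1+\theta)\|x-y\|$. Now use the triangle inequality and $\|x-y\|\le\sqrt d\,V(x)$. ∎

**Definition 1.** The game is *regular* if, for every guess, $G$ has one-sided directional derivatives at $x^*$ in all directions.

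**Proposition 1.**

(a) The game is regular if $H$ is directionally differentiable at $x^*$ and every $g_i$ is semialgebraic, for instance zero, piecewise linear or a Euclidean norm.

(b) Suppose that $g=0$, or that $H$ is directionally differentiable everywhere. Then the game with costs $J_i-q_i^Tx_i$ is regular for almost every $q\in\mathbb R^d$.

*Proof:* Write $P=\operatorname{prox}_{\gamma g}$. Directional differentiability of Lipschitz maps is preserved by composition.

In (a), $P$ is semialgebraic and Lipschitz. Its difference quotients along a ray are bounded semialgebraic functions of one variable, so they have limits.

In (b), we use Rademacher's theorem and the fact that Lipschitz maps of $\mathbb R^d$ preserve null sets. Let $x^*$ be the perturbed NE. If $g=0$, then $q=H(x^*)$, so $H$ is differentiable at $x^*$ for almost every $q$. In the other case, $y=x^*-\gamma(H(x^*)-q)$ satisfies $q=H(P(y))+(y-P(y))/\gamma$. Hence $P$ is differentiable at $y$ for almost every $q$. Only countably many values of $\gamma$ are involved. ∎

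At a kink, $G$ has no linear approximation. Averaging produces one, but introduces a bias. The next lemma removes the bias by Richardson extrapolation. Define

$$
G_\rho(x)=\int_{[-1/2,1/2]^d}G(x+\rho y)\,dy.
$$

**Lemma 2.** Let the game be regular and $\kappa$ large. There are a matrix $A$ with $\|A\|\le2$ and $\|A^{-1}\|\le\kappa^5$, and a function $\eta(\rho)\to0$ as $\rho\to0$, such that for $\|e\|\le\rho$ and $x=x^*+e$,

$$
\begin{aligned}
\|2G_\rho(x)-G_{2\rho}(x)-Ae\|&\le5\sqrt d\,\|e\|^2/\rho+\rho\,\eta(\rho),\\
\|DG_\rho(x)-A\|&\le5\sqrt d\,\|e\|/\rho+\eta(\rho).
\end{aligned} \tag{4}
$$

*Proof:* Let $\Phi(e)=\lim_{t\downarrow0}G(x^*+te)/t$. This map is positively homogeneous, 2-Lipschitz and $\kappa^{-5}$-strongly monotone. The quotients are uniformly Lipschitz, so they converge uniformly on the unit sphere. Thus $G(x^*+e)=\Phi(e)+o(\|e\|)$.

Define $\Phi_\rho$ by the same averaging. Column $l$ of $D\Phi_\rho$ is $1/\rho$ times the difference of the means of $\Phi$ over the two faces of the cube normal to coordinate $l$. Hence $D\Phi_1$ is $4\sqrt d$-Lipschitz. Put $A=D\Phi_1(0)$. Its stated bounds hold because averaging preserves the Lipschitz and monotonicity constants.

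Homogeneity gives $\Phi_\rho(e)=\rho\,\Phi_1(e/\rho)$. Therefore

$$
\|\Phi_\rho(e)-\rho\,\Phi_1(0)-Ae\|\le2\sqrt d\,\|e\|^2/\rho,\qquad
\|D\Phi_\rho(e)-A\|\le4\sqrt d\,\|e\|/\rho .
$$

The terms containing $\Phi_1(0)$ cancel in $2\Phi_\rho-\Phi_{2\rho}$. On the cubes involved, $G(x^*+\cdot)-\Phi$ is uniformly $o(\rho)$. Replacing $\Phi$ by $G(x^*+\cdot)$ thus changes the averages by $o(\rho)$ and, by the face formula, the Jacobian by $o(1)$. ∎

## III. Distributed continuous-time strategy-updating rule

The agents maintain a common piecewise constant reference $z(t)\in\mathbb R^d$ and apply

$$
u_i=-2a\,v_i-a^2\big(x_i-z_i(t)\big),\qquad a\ge\beta^*. \tag{5}
$$

The reference is updated through *exchanges*. In an $\ell$-bit exchange, each agent holds $\ell$ bits and all agents learn all of them. Section IV implements this operation. It is used in two ways.

- To *announce* a vector or matrix with range $R$ and $b$ bits, each agent clips the entries of its own rows to $[-R,R]$ and quantizes them uniformly with $b$ bits. The results are exchanged. An unclipped entry has error at most $R2^{-b}$.
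- To *test* a pair $(z',p')$, each agent sends one bit saying whether its block of $z'-T_1(z')$ has maximum norm at most $2^{-p'}$. If all answers are positive, the test succeeds and the common state $(z,p)$ becomes $(z',p')$. Otherwise the state is unchanged.

Initially $z=0$, and the pairs $(0,0),(0,-1),(0,-2),\dots$ are tested until one succeeds. From then on,

$$
V(z)\le2^{-p}. \tag{6}
$$

The agents then perform *runs* $j=1,2,\dots$. Run $j$ uses the largest guess $\kappa=\kappa_j=2^\lambda$ for which $(\kappa/2)^9$ divides $j$. Below, $r=\kappa2^{-p}$ is computed from the current $p$.

**Step 0.** Start at $y=z$. Repeat $\kappa^7$ times: announce $G(y)$ with range $2r$ and $11\lambda$ bits, and subtract the announced vector from $y$. Test $(y,p+1)$ and go to Step 1 in either case.

**Step $k\ge1$.** Put $\rho=4^k\kappa^{12}r$.

1. If $k\in\{1,2,4,\dots\}$, announce $DG_\rho(z)$ with range 2 and $2k+13\lambda$ bits, and store the result as $\hat A$.
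2. Announce $E=2G_\rho(z)-G_{2\rho}(z)$ with range $3r$ and $k+12\lambda$ bits. Call the result $\hat E$.
3. If $\hat A$ is invertible, test $(z-\hat A^{-1}\hat E,\ p+k)$. On success go to Step $k+1$. In every other case the run ends.

Shrinking quantization ranges appear in [8], and quantized Newton steps in [10]. Here Lemma 2 supplies one matrix $A$ for all small scales, even at a kink. It can therefore be sent so rarely that its cost is negligible.

**Lemma 3.** Fix a large guess $\kappa$. In a run with this guess, Step 0 succeeds. If the game is regular, then for every $K$ there is $p_K$ such that Steps $1,\dots,K$ succeed whenever the run starts with $p\ge p_K$.

*Proof:* By (3) and (6), $e=z-x^*$ satisfies $\|e\|\le r$. Also by (3), the test of $(z',p+k)$ succeeds if

$$
\|z'-x^*\|\le2^{-k}\kappa^{-2}r. \tag{7}
$$

In Step 0, suppose $\|y-x^*\|\le r$. No clipping occurs, and the quantization error is at most $2\sqrt d\,\kappa^{-11}r\le\kappa^{-9}r$. The next iterate satisfies

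$$
\|y^+-x^*\|\le(1-\kappa^{-5})\|y-x^*\|+\kappa^{-9}r\le r.
$$

The final error is at most $(\exp(-\kappa^2)+\kappa^{-4})r$, which gives (7) with $k=1$.

Now let the game be regular. Choose $p_K$ so large that $\eta(\rho)\le16^{-K}\kappa^{-23}$ for all widths used in Steps $1,\dots,K$. In Step $k\le K$, (4) gives

$$
\|E-Ae\|\le6\cdot4^{-k}\kappa^{-11}r,\qquad
\|DG_\rho(z)-A\|\le6\cdot4^{-k}\kappa^{-11}.
$$

Since $\|E\|\le3r$ and $\|DG_\rho\|\le2$, nothing is clipped. The stored matrix comes from a step $k'>k/2$, and its quantization error is at most $2d\,4^{-k'}\kappa^{-13}$. Using $d\le\kappa^2$, we obtain

$$
\|\hat E-Ae\|\le9\cdot2^{-k}\kappa^{-11}r,\qquad
\|\hat A-A\|\le8\cdot2^{-k}\kappa^{-11}.
$$

Thus $\hat A$ is invertible with $\|\hat A^{-1}\|\le2\kappa^5$, and

$$
\|e-\hat A^{-1}\hat E\|\le\|\hat A^{-1}\|\big(\|(\hat A-A)e\|+\|Ae-\hat E\|\big)\le34\cdot2^{-k}\kappa^{-6}r.
$$

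This implies (7), since $\kappa\ge4$. ∎

**Theorem 1.** Suppose that Assumption 1 holds and that an $\ell$-bit exchange takes at most $\ell/C+O(\sqrt\ell)$ slots. From every initial state, agents (2) following the above rule converge to the NE with exponent $\beta>0$. If the game is regular, then $\beta\ge\beta^*$.

*Proof:* Step 0 takes $O(\kappa^8)$ slots. Apart from the matrix announcement, Step $k$ takes at most $nk/C+O(\sqrt k+\lambda)$ slots.

Consider a run, finished or not, in which exactly $K$ of the steps $k\ge1$ have succeeded. It has gone no further than Step $K+1$, so its matrix announcements take $O(\lambda(K+1))$ slots in total. Since $\lambda K\le K^{3/2}+\lambda^3$, its duration so far is at most

$$
\frac nC\cdot\frac{K(K+1)}2+O(K^{3/2}+\kappa^8).
$$

Let $P_j$ be the increase of $p$ in run $j$. Then $P_j\ge K(K+1)/2$, so this duration is at most $nP_j/C+O(P_j^{3/4}+\kappa_j^8)$. This bound holds whether or not the guess is large.

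Suppose that $\nu$ runs have started by slot $s$, and let $P=\sum_{j\le\nu}P_j$. The choice of guesses gives

$$
\sum_{j\le\nu}\kappa_j^8\le\sum_{\lambda\ge1}2^{8\lambda}\,\nu\,2^{-9(\lambda-1)}=O(\nu).
$$

The initialization takes finite time. By Hölder's inequality,

$$
s\le\frac nCP+O\big(P^{3/4}\nu^{1/4}+\nu\big). \tag{8}
$$

Fix a large guess. It occurs in every $\kappa^9$ consecutive runs, and each such run increases $p$ by Lemma 3. Hence $\nu=O(P+1)$, and (8) gives $s=O(P+1)$. In particular $P\to\infty$. By (3) and (6), $z(t)$ converges exponentially to $x^*$.

For a regular game we claim that $\nu=o(P)$. This is clear if some run never ends. Otherwise, since $p\to\infty$, Lemma 3 shows that $P_j\to\infty$ along the runs with the fixed large guess. These runs have positive density, which proves the claim. Now (8) gives $P\ge(C/n-o(1))s$, so

$$
\|z(t)-x^*\|\le\exp\big(-(\beta^*-o(1))t\big).
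$$

Finally, $\tilde x=x-x^*$ satisfies $\ddot{\tilde x}+2a\dot{\tilde x}+a^2\tilde x=a^2(z-x^*)$. If the right side is $O(\exp(-\beta't))$ with $0<\beta'<a$, then so are $\tilde x$ and $v$. Both assertions follow. ∎

**Remark 2.** The exponent is asymptotic, and the transient depends on the game. The rule also needs more local computation than that of [1]. Each agent evaluates its proximal map and averages its residual over cubes around the reference. No claim of computational efficiency is made.

## IV. Distributed strategy-updating rule with discrete-time communication

Exchanges are implemented by linear network coding. The following argument adapts the random coding method of [12], [13].

**Lemma 4.** Under Assumption 2 and (C2), there is a deterministic, error-free $\ell$-bit exchange that takes at most $\ell/C+O(\sqrt\ell)$ slots.

*Proof:* Strong connectivity gives $C>0$. Use $h=N+\lceil\sqrt\ell\rceil$ rounds of $s$ slots each, where $s$ is the least integer with

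$$
(h-N)(sC-c_0)\ge\ell+h+N.
$$

Then $hs=\ell/C+O(\sqrt\ell)$. The *data* of an agent are its input and all bits it has received. In each round, agent $i$ broadcasts the product, over $\mathbb F_2$, of its data with a matrix having at least $c_is-c_0$ rows. Choose all these matrices independently and uniformly.

Fix a nonzero joint input, and let $S_l$ be the set of agents whose data are nonzero after $l$ rounds. These sets increase, and the members of $S_l$ send independent uniform strings in the next round. If $S_{l+1}=S_l\ne\mathcal I$, every member of $\Gamma(S_l)$ has sent zero. By (1), the conditional probability of such a stall is at most $2^{-(sC-c_0)|S_0|}$.

If $S_h\ne\mathcal I$, at least $h-N$ rounds stall. The probability of this is at most

$$
2^h\,2^{-(\ell+h+N)|S_0|}\le2^{-\ell|S_0|-N}.
$$

There are fewer than $2^N$ possible sets $S_0$, each with at most $2^{\ell|S_0|}$ inputs. So some choice of matrices gives $S_h=\mathcal I$ for every nonzero input. For that choice, the linear map from the joint input to each agent's final data is injective. ∎

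### A. Periodic communications

Here agent $i$ broadcasts $b_i\ge1$ bits every $\Delta$ seconds.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and let $\Delta>0$ be arbitrary. The rule of Section III converges exponentially to the NE. For every regular game, $\beta\ge\beta^*$, where $\beta^*$ is given by (1) with $c_i=b_i$.

*Proof:* Conditions (C1) and (C2) hold with $c_0=0$. Apply Lemma 4 and Theorem 1. ∎

### B. Event-triggered communications

Here agent $i$ decides in each slot whether to stay silent or to broadcast a packet of $b_i\ge0$ bits. Its events must be at least $\tau_i\ge1$ slots apart. The minimum inter-event time $\tau_i\Delta$ is thus prescribed, which excludes Zeno behavior. As in [14], the event times themselves carry information.

**Theorem 3.** The conclusions of Theorem 2 hold for this scheme with $c_i=\log_2\xi_i$, where $\xi_i>1$ solves

$$
\xi_i^{\tau_i}=\xi_i^{\tau_i-1}+2^{b_i}. \tag{9}
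$$

*Proof:* We use Shannon's count for constrained channels [15] and omit the index $i$. The number $M(s)$ of admissible sequences of length $s$ satisfies $M(s)=M(s-1)+2^bM(s-\tau)$, with $M(s)=1$ for $s\le0$. Induction gives $\xi^s\le M(s)\le\xi^{s+\tau-1}$, which proves (C1).

Blocks whose last $\tau$ slots are silent can be concatenated, and carry at least $\lfloor c(s-\tau)\rfloor$ bits. This proves (C2). Apply Lemma 4 and Theorem 1. ∎

### C. Optimality of the exponent

Counting the possible equilibrium strategies outside a set $S$ does not give (1), because the complement of $S$ may be a single agent. We show that this agent can be forced to learn almost all digits of all strategies in $S$. The underlying idea is the asymmetric indexing problem of [16].

**Theorem 4.** Suppose that Assumption 2 and (C1) hold. There is a probability distribution on games satisfying Assumption 1, with $g=0$, $H\in C^1$, $w=1/2$ and $\theta=3/2$, under which every deterministic or randomized rule has $\beta\le\beta^*$ almost surely. These games are regular, so the exponents in Theorems 2 and 3 are optimal.

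*Proof:* Let $S$ attain the minimum in (1). Put $D=n|S|$ and choose $i_0\notin S$. Let $\chi(y)=\prod_l\sin^2(\pi y_l)$ on $[0,1]^D$, and $\chi=0$ elsewhere. Define

$$
\varphi(y)=\sum_{m\ge1}a_m\sum_{\iota\in\{0,\dots,2^m-1\}^D}\sigma_{m\iota}\,\chi(2^my-\iota),\qquad a_m=a_0m^{-2}2^{-m},
$$

where the $\sigma_{m\iota}$ are independent and uniform on $[0,1]$. The series and its gradient converge uniformly. For small $a_0>0$, $\varphi$ is $C^1$, is $\frac12$-Lipschitz and takes values in $[0,1]$.

Let $\vartheta$ be independent of $\varphi$ and uniform on $[0,1]^D$. Take

$$
J_i=\tfrac12\|x_i-\vartheta_i\|^2\quad(i\in S),\qquad
J_{i_0}=\tfrac12\|x_{i_0}-\operatorname{col}(\varphi(x_S),0,\dots,0)\|^2,
$$

and $J_i=\frac12\|x_i\|^2$ for the remaining agents. Then $H$ is the identity minus a $\frac12$-Lipschitz $C^1$ map. The first coordinate of $x_{i_0}^*$ is $\varphi(\vartheta)$.

Fix $\delta>0$ and a slot $s$, and put

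$$
m=\lceil(1+\delta)sC/n\rceil,\qquad \varepsilon=2^{-(1+\delta)m}.
$$

We bound the probability that $\|x(s\Delta)-x^*\|\le\varepsilon$. Condition on the seed and on all coefficients of $\varphi$ outside level $m$.

A *transcript* $\omega$ lists the signals sent in the first $s$ slots by $\Gamma(S)$ and by the agents outside $S$. It also lists a number $y_\omega$: the first coordinate of $x_{i_0}(s\Delta)$, clipped to $[0,1]$ and rounded to a multiple of $\varepsilon$. There are $2^{O(m)}$ transcripts.

Let $U_\omega$ be the set of $\vartheta$ for which the agents in $S$, when fed the outside signals of $\omega$, produce the signals of $\Gamma(S)$ listed in $\omega$. This set does not depend on $\varphi$. For fixed $\varphi$, the signals of $\Gamma(S)$ determine the rest of a transcript. Call the resulting transcripts *compatible* with $\varphi$. By (C1), their number is at most

$$
2^{sC|S|+O(1)}\le2^{Dm/(1+\delta)+O(1)}. \tag{10}
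$$

By induction on the slots, a compatible $\omega$ is the actual transcript exactly when $\vartheta\in U_\omega$. Hence the sets $U_\omega$ of the compatible transcripts partition the cube. Given $\varphi$, the probability to be bounded is at most the sum, over compatible $\omega$, of

$$
Y_\omega=\operatorname{vol}\{\vartheta\in U_\omega:\ |\varphi(\vartheta)-y_\omega|\le2\varepsilon\}.
$$

Now fix any transcript $\omega$. Splitting the cube into cells of side $2^{-m}$ writes $Y_\omega$ as a sum of independent variables, one for each $\sigma_{m\iota}$. Each lies between zero and the volume of $U_\omega$ in its cell. The squares of these volumes sum to at most $2^{-Dm}\operatorname{vol}U_\omega$. By Hoeffding's inequality and a union bound, outside an event of probability $2^{O(m)}\exp(-2m^2)$, all transcripts satisfy

$$
Y_\omega\le\mathbb EY_\omega+m\big(2^{-Dm}\operatorname{vol}U_\omega\big)^{1/2}. \tag{11}
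$$

For fixed $\vartheta$, the value $\varphi(\vartheta)$ is uniform on an interval of length $a_m\prod_l\sin^2(\pi2^m\vartheta_l)$. Since $\min\{1,y\}\le y^{1/4}$,

$$
\mathbb EY_\omega\le(4\varepsilon/a_m)^{1/4}\int_{U_\omega}\prod_l|\sin(\pi2^m\vartheta_l)|^{-1/2}\,d\vartheta .
$$

The integral over the whole cube is finite and independent of $m$. Sum (11) over the compatible transcripts, using (10) and the Cauchy–Schwarz inequality. This gives

$$
\Pr\{\|x(s\Delta)-x^*\|\le\varepsilon\}\le
O\big(m^{1/2}2^{-\delta m/4}\big)+O\big(m\,2^{-Dm\delta/(2+2\delta)}\big)+2^{O(m)}\exp(-2m^2).
$$

The bound is uniform in the conditioned variables and summable in $s$. By the Borel–Cantelli lemma, almost surely the error exceeds $\varepsilon$ for all large $s$. Thus $\beta\le(1+\delta)^2\beta^*$. Let $\delta\to0$ along a sequence. ∎

**Remark 3.** Equation (9) gives $\log_2\xi_i>b_i/\tau_i$. Hence the optimal event-triggered exponent is strictly larger than the optimal periodic exponent with the same packets sent every $\tau_i\Delta$ seconds.

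The last result shows that regularity is needed. Its proof is a round-elimination argument in the style of [16].

**Proposition 2.** Let two agents with scalar strategies exchange $b$ bits per slot periodically. For every deterministic rule there is a game satisfying Assumption 1, with $g=0$, $w=1/2$ and $\theta=3/2$, for which $\beta\le(\ln b+c)/\Delta$, where $c$ is an absolute constant. For large $b$, this is less than $\beta^*=b\ln2/\Delta$.

*Proof:* Let $M$ be the least integer such that $M\ge16(\Lambda+1)$, where $\Lambda=2b+\log_2M+3$. Then $M$ is at most an absolute multiple of $b$. Put $B=8M$.

Each node of the infinite $M$-ary tree carries a pointer in $\{0,\dots,M-1\}$ to one of its children. Agent 1 owns the even depths and agent 2 the odd depths. Following the pointers from the root gives digits $p_0,p_1,\dots$ and numbers

$$
x_1^*=\sum_{l\text{ even}}p_lB^{-l},\qquad x_2^*=\sum_{l\text{ odd}}p_lB^{-l}.
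$$

The pointers of agent $i$ define a response $\varphi_i$ to every number of the opponent's form: follow that number's digits at the opponent's depths and one's own pointers elsewhere. Two arguments that first differ in digit $l$ are at least $B^{-l}/2$ apart. Their images are at most $2MB^{-l-1}=B^{-l}/4$ apart. Extend $\varphi_i$ linearly across gaps and constantly outside, so that it is $\frac12$-Lipschitz on $\mathbb R$. The costs $J_i=\frac12(x_i-\varphi_i(x_{-i}))^2$ have the stated constants and the NE $x^*$.

At most one value of $p_l$ allows a given real number to lie at distance less than $B^{-l}/4$ from $x_i^*$, where $i$ owns depth $l$. Call this value the number's *prediction* of $p_l$, taking 0 if there is none.

We construct decreasing compact sets $X_1,X_2$ of pointer assignments, each of positive product measure. Let $\mathcal D_v(X)$ be the relative entropy, in bits, of the pointers in the subtree at $v$ under the uniform law on $X$, with respect to product measure. At the start of stage $l$, the path is fixed down to a node $v$ of depth $l$ with owner $i$. The opponent's signals are fixed through slot $l$, and

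$$
\mathcal D_v(X_i)\le1,\qquad \mathcal D_v(X_{-i})\le\Lambda. \tag{12}
$$

This holds at the root for the full sets.

By superadditivity of relative entropy, at most $\Lambda$ children $u$ have $\mathcal D_u(X_{-i})>1$. Exclude them, and also the prediction of $p_l$ fixed at stage $l-2$, if any. At most $M/16$ children are excluded. Their probability $q$ under the pointer at $v$ satisfies $4q-1\le\mathcal D_v(X_i)$ by data processing, so $q\le1/2$. By the chain rule, some remaining child $u$ has $\mathcal D_u(X_i)\le2$ once the pointer is restricted to $u$. Make this restriction.

The signals of agent $i$ through slot $l+1$, and the prediction of $p_{l+2}$ by $x_i(l\Delta)$, are now functions of its own pointers. At most two of these signals are not yet fixed, so there are at most $4^bM$ joint outcomes. Conditioning on the outcome raises $\mathcal D_u(X_i)$ by at most $2b+\log_2M$ on average. Fix an outcome that meets this bound. By inner regularity, pass to a compact subset at a further cost of at most 1. This restores (12) at $u$, with the roles exchanged.

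Choose a game from the intersections of these compact sets. All its predictions are wrong, so $\|x(l\Delta)-x^*\|\ge B^{-l-2}/4$ for every $l$. Hence $\beta\le(\ln B)/\Delta$. ∎

## V. Example

Consider five Cournot firms on an undirected ring, the network used in [1]. Let the price be linear and decreasing, and let each production cost be a strictly convex quadratic plus a convex absolute-value term. Assumption 1 holds. By Proposition 1 the game is regular, even if the NE lies at a kink.

With equal rates $c$, the minimum in (1) is attained by a set of four agents, so $C=c/2$. If each agent sends one bit every $0.1$ s, then $\beta^*=5\ln2\approx3.47\ \mathrm{s}^{-1}$.

Now let one-bit events be triggered on a grid of $0.05$ s, at least $0.1$ s apart. Equation (9) becomes $\xi^2=\xi+2$, so $\xi=2$ and $\beta^*=10\ln2\approx6.93\ \mathrm{s}^{-1}$. Event triggering doubles the optimal guaranteed exponent without increasing the number of broadcasts.

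## VI. Conclusions

Double-integrator agents can reach the NE of a strongly monotone game with private nonsmooth terms exponentially fast, at any sampling period and any positive data rates. Over regular games, the best guaranteed exponent is exactly (1) for both periodic and event-triggered communication. The optimal exponent for nonregular games and the length of the transient remain to be determined.
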